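# DIFFERENTIABILITY OF THE CONTROL-STATE MAPPING FOR THE QUASILINEAR NEUMANN PROBLEM AND COMPLETENESS OF THE HESSIAN METRIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the homogeneous Neumann problem for $-\operatorname{div}DF(\nabla y)+g(y)=v$ in a bounded convex domain of any dimension. Here $F\in C^2$ has a positive definite Hessian, $g\in C^1$, $g'\ge\alpha>0$, and no upper growth bounds are imposed. We prove that the control-state mapping is Gateaux differentiable on $L_2$ if the Riemannian metric $D^2F$ is complete, and we deduce optimality conditions. For radial $F$ with eventually monotone second derivative, completeness is also necessary. In dimension at least three, differentiability can fail at a source belonging to every $L_q$ with $q<2$. A parabolic analogue holds under a stronger condition on $F$, which still permits arbitrarily fast growth.

**Keywords:** optimal control, quasilinear equation, control-state mapping, extended derivative, Hessian metric.

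**AMS Subject Classification:** 49K20, 49J50, 35J62, 35K59.

## 1. Problem statement

Optimality conditions and gradient methods start from the derivative of the state with respect to the control. In energy spaces, the Inverse Function Theorem supplies this derivative only when the nonlinearity is weak in relation to the dimension. Serovajsky [13] studied the Neumann problem with the term $|y|^\rho y$. He showed that the classical derivative of the inverse operator is lost beyond the Sobolev exponent, while a weaker, *extended* derivative survives for every $\rho$ and every dimension. He suggested that other nonlinear systems should behave similarly.

If growth does not decide whether the state is differentiable, what does? We study this question for equations with a nonlinear principal part and obtain a geometric criterion.

Let $\Omega\subset\mathbb R^n$ be a bounded domain with boundary $\Gamma$ and exterior normal $\nu$. Consider

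$$-\operatorname{div}a(\nabla y)+g(y)=v,\quad x\in\Omega, \tag{1}$$

$$a(\nabla y)\cdot\nu=0,\quad x\in\Gamma. \tag{2}$$

We write $a=DF$, $A=D^2F$ and assume

$$\begin{gathered}F\in C^2(\mathbb R^n),\quad F(0)=0,\quad a(0)=0,\quad A(\xi)\text{ is positive definite for every }\xi,\\ g\in C^1(\mathbb R),\quad g(0)=0,\quad g'\ge\alpha>0.\end{gathered} \tag{3}$$

Throughout the paper, one of the following conditions also holds.

**(D1)** The domain $\Omega$ is convex.

**(D2)** The boundary $\Gamma$ is smooth, and either $a$ is bounded or the ratio of the largest to the smallest eigenvalue of $A$ is bounded.

The function $F$ may grow linearly, so states may have jumps. For $y\in BV(\Omega)$ write $Dy=\nabla y\,dx+D^sy$. Put $F^\infty(\xi)=\sup_{t>0}F(t\xi)/t$ and $G(s)=\int_0^sg$. On $L_2(\Omega)$ define

$$E(y)=\int_\Omega F(Dy)+\int_\Omega G(y)\,dx,\qquad F(Dy)=F(\nabla y)\,dx+F^\infty\Big(\frac{dD^sy}{d|D^sy|}\Big)|D^sy|, \tag{4}$$

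with $E=\infty$ outside $BV(\Omega)$. Since $F(\xi)\ge c|\xi|-C$, this convex functional is lower semicontinuous ([1], Theorem 2.34).

The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L_2$, and $\|\cdot\|_1$ is the norm of $L_1$. The state $S(v)$ is the unique minimizer of $E(y)-(v,y)$. By strong convexity, $S$ is Lipschitz in $L_2(\Omega)$ with constant $1/\alpha$.

Let $f,y_d\in L_2(\Omega)$ and $\chi>0$, and let $U\subset L_2(\Omega)$ be nonempty, closed and convex. The control problem is

**(P)** *Minimize* $\ I(v)=\frac\chi2\|v\|^2+\frac12\|S(f+v)-y_d\|^2\ $ *over* $v\in U$.

The Hessian defines a Riemannian metric on the space of gradients. The distance from the origin is

$$d(\xi)=\inf\int_0^1\big(A(\gamma)\gamma'\cdot\gamma'\big)^{1/2}ds,$$

where $\gamma$ runs over the piecewise smooth paths from $0$ to $\xi$. The metric is complete when

$$d(\xi)\to\infty\quad\text{as }|\xi|\to\infty. \tag{5}$$

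This holds, for instance, if $A(\xi)\ge c(1+|\xi|)^{-2}\mathrm{Id}$. In particular it holds for every uniformly convex $F$, whatever its growth or anisotropy.

Under the standing assumptions we prove the following.

- Condition (5) implies that $S$ is Gateaux differentiable on $L_2(\Omega)$. For uniformly convex $F$, it is continuously Fréchet differentiable into $H^1(\Omega)$ (Theorem 3.1).
- Let $F(\xi)=\phi(|\xi|)$, with $\phi''$ monotone at infinity. Then $S$ is everywhere differentiable if and only if $\int^\infty\sqrt{\phi''}\,dr=\infty$ (Theorem 4.1).
- For $n\ge3$, square integrability of the source cannot be weakened to integrability of every order $q<2$, even for smooth uniformly convex $F$ (Theorem 4.2).
- The parabolic control-state mapping is Gateaux differentiable if $|A^{-1/2}a|\le C(1+F)$ and the initial state has finite energy (Theorem 5.1).

For semilinear equations, Casas and Wachsmuth [7] allow arbitrary growth and obtain optimality conditions by proving that optimal controls are bounded. Christof [8] proves differentiability for a non-Lipschitz semilinear term. He also discusses an abstract criterion in terms of second epi-derivatives, which is hard to verify. For a nonlinear principal part, the closest works known to us are those of Casas and Fernández [5] and Casas, Fernández and Yong [6]. They assume power-type bounds on the coefficients.

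In our setting, the matrix $A(\nabla y)$ may be degenerate and nonintegrable. Linear equations with degenerate or unbounded coefficients can have several natural solutions [14]. We must therefore show both that the difference quotients converge and that their limit is linear in the direction. The proof combines a second order estimate, which needs no bounds on $A$, with cutoff functions in the space of gradients.

## 2. Regularized system

For integers $j\ge\max\{1,\alpha\}$ put

$$\hat F_j(\xi)=\min_{\xi'}\Big\{F(\xi')+\frac j2|\xi-\xi'|^2\Big\},\qquad F_j(\xi)=\hat F_j(\xi)+\frac{|\xi|^2}{2j},\qquad g_j(s)=\int_0^s\min\{g',j\}.$$

The minimum point $\xi_j$ solves $\xi_j+a(\xi_j)/j=\xi$. It is a $C^1$ function of $\xi$, and $|\xi_j-\xi|\le|a(\xi)|/j$. Hence

$$a_j:=DF_j=a(\xi_j)+\xi/j,\qquad A_j:=D^2F_j=\big(A(\xi_j)^{-1}+j^{-1}\mathrm{Id}\big)^{-1}+j^{-1}\mathrm{Id}.$$

The eigenvalues of $A_j$ lie in $[1/j,j+1]$. Both $\hat F_j$ and $F_j$ converge to $F$ in $C^2$ on bounded sets. The sequence $\hat F_j$ increases, and $\hat F_j(\xi)\ge c|\xi|-C$ uniformly in $j$.

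Define $\hat E_j$ and $E_j$ by (4), using $(\hat F_j,g_j)$ and $(F_j,g_j)$ respectively. The inclusion $v\in\partial E_j(u)$ means that $u\in H^1(\Omega)$ and

$$\int_\Omega\big(a_j(\nabla u)\cdot\nabla\varphi+g_j(u)\varphi\big)dx=(v,\varphi),\quad\forall\varphi\in H^1(\Omega). \tag{6}$$

We denote the solution by $S_j(v)$.

**Lemma 2.1.** *The following statements hold, with convergence understood in $L_2(\Omega)$. The first three also hold for $\alpha=0$.*

(a) *If $u_j\to u$ weakly, then $\liminf E_j(u_j)\ge\liminf\hat E_j(u_j)\ge E(u)$.*

(b) *For every $u$ there are $\tilde u_j\to u$ with $E_j(\tilde u_j)\to E(u)$.*

(c) *If $u_j\to u$, $v_j\in\partial E_j(u_j)$ and $\{v_j\}$ is bounded, then $u\in BV(\Omega)$ and $\nabla u_j\to\nabla u$ in measure.*

(d) *If $v_j\to v$, then $S_j(v_j)\to S(v)$.*

*Proof.* (a) Each $\hat E_m$ is weakly lower semicontinuous, and $\hat E_j\ge\hat E_m$ for $j\ge m$. Interchanging suprema gives $\hat F_m^\infty\uparrow F^\infty$. Thus $\hat E_m\uparrow E$ by monotone convergence, and (a) follows.

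(b) We may assume $E(u)<\infty$. Truncation does not increase $E$, so we may also assume that $u$ is bounded.

The domain is Lipschitz. Choose a finite smooth partition of unity $\{\varphi_i\}$ on $\overline\Omega$ and translated mollifiers $\rho_{i,\delta}$ such that $u_i=\rho_{i,\delta}*u$ uses only points of $\Omega$ when evaluated on $\overline\Omega\cap\operatorname{supp}\varphi_i$. For $0<\lambda<1$ put $\tilde u=\lambda\sum\varphi_iu_i$. By convexity,

$$F(\nabla\tilde u)\le\lambda\sum_i\varphi_iF(\nabla u_i)+(1-\lambda)F\Big(\frac\lambda{1-\lambda}\sum_iu_i\nabla\varphi_i\Big).$$

Jensen's inequality gives $F(\nabla u_i)\le\rho_{i,\delta}*F(Du)$. The sum $\sum u_i\nabla\varphi_i$ is bounded and tends to zero in measure as $\delta\to0$. Letting $\delta\to0$ and then $\lambda\to1$, we obtain functions $\tilde u\in C^\infty(\overline\Omega)$ converging to $u$, with $\limsup E(\tilde u)\le E(u)$. For each of them $E_j(\tilde u)\to E(\tilde u)$. A diagonal choice and (a) prove (b).

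(c) We have $E_j(u_j)\le(v_j,u_j)$, so $E(u)<\infty$. The inequality $E_j(u_j)\le E_j(\tilde u_j)+(v_j,u_j-\tilde u_j)$ then gives $E_j(u_j)\to E(u)$. Put

$$\omega_j(\xi,\xi')=\hat F_j(\xi)+\hat F_j(\xi')-2\hat F_j\big((\xi+\xi')/2\big)\ge0.$$

By convexity and the homogeneity of $\hat F_j^\infty$,

$$\int_\Omega\omega_j(\nabla u_j,\nabla u)\,dx\le E_j(u_j)+E(u)-2\hat E_j\big((u_j+u)/2\big).$$

By (a), the left side tends to zero. The function $\omega_j(\cdot,\xi')$ is nondecreasing along rays from $\xi'$. Hence, for given $N,\delta>0$ and large $j$, it has a positive lower bound independent of $j$ when $|\xi'|\le N$ and $|\xi-\xi'|\ge\delta$. This proves convergence in measure.

(d) The sequence $y_j=S_j(v_j)$ is bounded. Take $\tilde u_j\to S(v)$ from (b). Strong convexity gives

$$\frac\alpha2\|\tilde u_j-y_j\|^2\le E_j(\tilde u_j)-(v_j,\tilde u_j)-E_j(y_j)+(v_j,y_j).$$

Along any weakly convergent subsequence of $\{y_j\}$, the upper limit of the right side is nonpositive, by (a) and the minimality of $S(v)$. ∎

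The next estimate rests on a classical identity for vector fields ([11], Theorem 3.1.1.1). Cianchi and Maz'ya [9] used identities of this kind to estimate the flux of quasilinear equations. We estimate a symmetrized matrix, for which no bound on the ratio of the eigenvalues is needed in a convex domain.

**Lemma 2.2.** *Let $u$ satisfy (6) with $v\in L_2(\Omega)$, where $\alpha\ge0$. Then $u\in H^2(\Omega)$. The functions*

$$w=-\operatorname{div}a_j(\nabla u),\qquad M=A_j(\nabla u)^{1/2}\,D^2u\,A_j(\nabla u)^{1/2}$$

*satisfy*

$$\|w\|\le\|v\|,\qquad\|M\|\le C(1+\|v\|)(1+\|u\|), \tag{7}$$

*where $C$ does not depend on $j$, $u$ or $v$.*

*Proof.* Put $\sigma=a_j(\nabla u)$. We have $v=w+g_j(u)$ and

$$(w,g_j(u))=\int_\Omega g_j'(u)\,\sigma\cdot\nabla u\,dx\ge0.$$

This gives the first inequality.

Suppose that $\Gamma$ is smooth. Since $a_j$ is Lipschitz and strongly monotone, the standard difference quotient argument gives $u\in H^2(\Omega)$. Thus $\sigma\in H^1$, $\sigma\cdot\nu=0$ and $D\sigma=A_jD^2u$, so that $\operatorname{tr}((D\sigma)^2)=|M|^2$. The cited identity becomes

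$$\|w\|^2=\|M\|^2+\int_\Gamma\mathrm{II}(\sigma,\sigma)\,d\Gamma, \tag{8}$$

where the second fundamental form $\mathrm{II}$ is nonnegative for a convex domain. This proves (7) for smooth convex domains.

For a general convex domain, take smooth convex $\Omega_m\supset\Omega$ with $|\Omega_m\setminus\Omega|\to0$. Solve

$$-\operatorname{div}a_j(\nabla u_m)+u_m=(w+u)1_\Omega$$

in $\Omega_m$ with zero normal flux. By (8), the corresponding matrices satisfy $\|M_m\|\le2\|w+u\|$. For fixed $j$, the norms of $u_m$ in $H^2(\Omega_m)$ are therefore bounded. A subsequence converges weakly in $H^2(\Omega)$ and strongly in $H^1(\Omega)$. Its limit solves the same problem in $\Omega$, so it equals $u$. Then $M_m\to M$ weakly, and $\|M\|\le2\|w+u\|$.

It remains to treat (D2). For unit vectors $e$, convexity gives $\sigma\cdot(e-\nabla u)\le F_j(e)\le C$. Consequently $\|\sigma\|_1\le(w,u)+C$.

If the eigenvalue ratio of $A$ is bounded, then that of $A_j$ has the same bound, and we put $\tau=\sigma$. If $a$ is bounded, we put $\tau=\nabla u/j$. In both cases $|\sigma-\tau|\le C$ and $|D\tau|\le C|M|$. The trace inequality

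$$\int_\Gamma|\tau|^2d\Gamma\le\delta\|D\tau\|^2+C_\delta\|\tau\|_1^2$$

with small $\delta$ allows us to absorb the boundary term in (8). ∎

We turn to linear equations. Call a pair $(B,b)$ *admissible* if $B$ is a bounded, measurable, symmetric, uniformly positive definite matrix function and $b\in L_\infty(\Omega)$, $b\ge\alpha$. Let $z=R[B,b]h\in H^1(\Omega)$ solve

$$\int_\Omega(B\nabla z\cdot\nabla\varphi+bz\varphi)\,dx=(h,\varphi),\quad\forall\varphi\in H^1(\Omega). \tag{9}$$

This operator is self-adjoint. Its norm is at most $1/\alpha$ in $L_2$ and, by the maximum principle, in $L_\infty$.

We use the following stability property. If admissible pairs $(B_m,b_m)$ have common upper and lower bounds and converge in measure to $(B,b)$, then $R[B_m,b_m]h\to z$ in $H^1$. Indeed, $(B_m-B)\nabla z$ and $(b_m-b)z$ tend to zero in $L_2$, and the energy estimate applies.

The mapping $S_j$ is Lipschitz into $H^1$. Its difference quotients solve (9) with coefficients obtained by averaging $A_j$ and $g_j'$ over segments. By stability, $S_j$ has the strongly continuous Gateaux derivative

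$$S_j'(v)=R[A_j(\nabla S_j(v)),\,g_j'(S_j(v))].$$

In particular,

$$S_j(v+h)-S_j(v)=\int_0^1S_j'(v+sh)h\,ds. \tag{10}$$

The last lemma of this section compares two linear problems. Its constant does not involve the ellipticity bounds.

**Lemma 2.3.** *Let $\theta\in H^1(\Omega)$ and $0\le\theta\le1$. Suppose that two admissible pairs $(B,b)$ and $(\tilde B,\tilde b)$ coincide almost everywhere on $\{\theta\ne0\}$. Then, for $|h|\le1$,*

$$\|R[B,b]h-R[\tilde B,\tilde b]h\|_1\le C\big(\|B^{1/2}\nabla\theta\|+\|1-\theta\|_1\big), \tag{11}$$

*where $C$ depends only on $\alpha$ and $|\Omega|$.*

*Proof.* Denote the two solutions by $z$ and $\tilde z$. Put $\mu=\operatorname{sign}(\tilde z-z)$ and $q=R[\tilde B,\tilde b]\mu$. Then

$$|z|,\ |q|\le\frac1\alpha,\qquad\|B^{1/2}\nabla z\|^2,\ \|\tilde B^{1/2}\nabla q\|^2\le\frac{|\Omega|}\alpha.$$

By self-adjointness, $\|\tilde z-z\|_1=\int_\Omega(hq-\mu z)\,dx$. Test the equation for $z$ with $\theta q$ and the equation for $q$ with $\theta z$, and subtract. This gives

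$$\|\tilde z-z\|_1=\int_\Omega(1-\theta)(hq-\mu z)\,dx+\int_\Omega(qB\nabla z-z\tilde B\nabla q)\cdot\nabla\theta\,dx. \tag{12}$$

Since $\nabla\theta=0$ almost everywhere on $\{\theta=0\}$, the matrices coincide wherever $\nabla\theta\ne0$. The Cauchy inequality proves (11). ∎

## 3. System without growth conditions

Completeness enters only through the following construction. Its use on complete manifolds goes back to Gaffney [10].

**Lemma 3.1.** *Assume (5). For all $\varepsilon,N>0$ there is $\eta\in C_c^\infty(\mathbb R^n)$ such that $0\le\eta\le1$, $\eta=1$ for $|\xi|\le N$, and $|A^{-1/2}D\eta|\le\varepsilon$.*

*Proof.* The function $d$ is locally Lipschitz. At its points of differentiability, $|Dd\cdot e|\le|A^{1/2}e|$ for every $e$, so $|A^{-1/2}Dd|\le1$. By (5), the function $\min\{1,(2-\delta d)_+\}$ has compact support. For small $\delta<\varepsilon/2$ it equals one when $|\xi|\le N+1$. Since $A$ is continuous, a sufficiently fine mollification has the required properties. ∎

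For a symmetric matrix $B$, let $[B]_k$ be the matrix obtained by projecting its eigenvalues onto $[1/k,k]$. For $y=S(v)$ and $k\ge\max\{1,\alpha\}$, put

$$R^k(v)=R\big[\,[A(\nabla y)]_k,\ \min\{g'(y),k\}\,\big]. \tag{13}$$

Thus $R^k(v)$ solves an ordinary uniformly elliptic Neumann problem.

**Lemma 3.2.** *Assume (5). For all $v,h\in L_2(\Omega)$, the limit $R(v)h=\lim_kR^k(v)h$ exists in $L_2(\Omega)$. Moreover, $S_j'(v_j)h\to R(v)h$ whenever $v_j\to v$.*

*Proof.* All the operators have norm at most $1/\alpha$, so it suffices to treat $|h|\le1$. Put $y_j=S_j(v_j)$ and $y=S(v)$. By Lemma 2.1, $(y_j,\nabla y_j)\to(y,\nabla y)$ in measure. Hence

$$B_j:=A_j(\nabla y_j)\to A(\nabla y),\qquad b_j:=g_j'(y_j)\to g'(y)$$

in measure. By Lemma 2.2, the matrices $M_j$ associated with $y_j$ are bounded in $L_2$.

Fix $\varepsilon>0$. Choose $N$ such that the set where $|y|+|\nabla y|\ge N-1$ has measure less than $\varepsilon$, and take $\eta$ from Lemma 3.1. Next choose $\zeta\in C_c^\infty(\mathbb R)$, with $0\le\zeta\le1$ and $\zeta=1$ on $[-N,N]$, varying so slowly that

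$$\sup|\zeta'|\;|A_j(\xi)^{1/2}\xi|\le\varepsilon\quad\text{for all }j\text{ and all }\xi\in\operatorname{supp}\eta.$$

The function $\theta_j=\zeta(y_j)\eta(\nabla y_j)$ belongs to $H^1(\Omega)$, and

$$B_j^{1/2}\nabla\theta_j=\zeta(y_j)\,M_jB_j^{-1/2}D\eta(\nabla y_j)+\zeta'(y_j)\eta(\nabla y_j)\,B_j^{1/2}\nabla y_j.$$

For large $j$ we have $|A_j^{-1/2}D\eta|\le2\varepsilon$. Therefore

$$\limsup_{j\to\infty}\big(\|B_j^{1/2}\nabla\theta_j\|+\|1-\theta_j\|_1\big)\le C\varepsilon, \tag{14}$$

with $C$ independent of $\varepsilon$.

The supports of $\eta$ and $\zeta$ are compact. So there is $k(\varepsilon)$ such that, for $k\ge k(\varepsilon)$ and large $j$, the pairs $(B_j,b_j)$ and $([B_j]_k,\min\{b_j,k\})$ coincide on $\{\theta_j\ne0\}$. Apply Lemma 2.3 to these pairs. For fixed $k$, the solution for the second pair tends to $R^k(v)h$ by stability. Hence

$$\limsup_{j\to\infty}\|S_j'(v_j)h-R^k(v)h\|_1\le C\varepsilon,\quad\forall k\ge k(\varepsilon). \tag{15}$$

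It follows that both sequences are Cauchy in $L_1$ and have the same limit. They are bounded in $L_\infty$, so they converge in $L_2$. ∎

**Theorem 3.1.** *Assume (3), (5), and (D1) or (D2).*

(i) *The mapping $S:L_2(\Omega)\to L_2(\Omega)$ is Gateaux differentiable at every point. Its derivative is the self-adjoint operator $R(v)$, and $v\mapsto S'(v)h$ is continuous for every $h$.*

(ii) *If $A\ge c\,\mathrm{Id}$ with $c>0$, then $S:L_2(\Omega)\to H^1(\Omega)$ is continuously Fréchet differentiable. For $y=S(v)$ put*

$$W_y=\{z\in H^1(\Omega):\ A(\nabla y)^{1/2}\nabla z\in L_2,\ \ g'(y)^{1/2}z\in L_2\}.$$

*Then $z=S'(v)h$ is the unique solution in $W_y$ of*

$$\int_\Omega\big(A(\nabla y)\nabla z\cdot\nabla\varphi+g'(y)z\varphi\big)dx=(h,\varphi),\quad\forall\varphi\in W_y. \tag{16}$$

*Proof.* (i) Let $v_m\to v$. By Lemma 3.2 we can choose increasing indices $j_m$ with

$$\|S_{j_m}'(v_m)h-R(v_m)h\|<1/m.$$

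The same lemma gives $S_{j_m}'(v_m)h\to R(v)h$. Thus $R(v_m)h\to R(v)h$.

Passing to the limit in (10) by dominated convergence, we obtain

$$S(v+h)-S(v)=\int_0^1R(v+sh)h\,ds. \tag{17}$$

Replace $h$ by $th$, divide by $t$, and let $t\to0$. This gives $S'(v)=R(v)$. A strong limit of self-adjoint operators is self-adjoint.

(ii) Write $B=A(\nabla y)$ and $b=g'(y)$. The functions $z_k=R^k(v)h$ are bounded in $H^1$, so they converge weakly in $H^1$ to $z=R(v)h$. The pairs

$$\big([B]_k^{1/2}\nabla z_k,\ \min\{b,k\}^{1/2}z_k\big)$$

are bounded in $L_2$. On the sets where $B$ and $b$ are bounded, their weak limit is $(B^{1/2}\nabla z,b^{1/2}z)$. These sets exhaust $\Omega$, so $z\in W_y$. For a fixed $\varphi\in W_y$ in place of $z_k$, the same pairs converge strongly by dominated convergence. We can therefore pass to the limit in (9) and obtain (16). Uniqueness follows by testing with the difference of two solutions.

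Now let $v_m\to v$ strongly and $h_m\to h$ weakly. Strong convexity makes $S$ Lipschitz into $H^1$, so the corresponding coefficients $B_m,b_m$ converge in measure to $B,b$. By (i) and self-adjointness, $z_m=R(v_m)h_m\to z$ weakly in $L_2$. The sequence is bounded in $H^1$, so it converges weakly in $H^1$ and strongly in $L_2$.

By (16), the pairs $Z_m=(B_m^{1/2}\nabla z_m,b_m^{1/2}z_m)$ and $Z=(B^{1/2}\nabla z,b^{1/2}z)$ satisfy

$$\|Z_m\|^2=(h_m,z_m)\to(h,z)=\|Z\|^2.$$

The multipliers $B_m^{-1/2}$ and $b_m^{-1/2}$ are uniformly bounded and converge in measure. This identifies every weak limit of $Z_m$ as $Z$. Hence $Z_m\to Z$ strongly, and then $z_m\to z$ in $H^1$.

The same conclusion holds for the constant sequence $v_m=v$. Thus $(R(v_m)-R(v))h_m\to0$ in $H^1$ for every weakly convergent sequence $h_m$. This is convergence in the operator norm from $L_2$ to $H^1$. Formula (17) now proves the assertion. ∎

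**Theorem 3.2.** *Assume (3), (5), and (D1) or (D2). Then Problem (P) has a solution. Every local solution $v_0$ satisfies*

$$\int_\Omega(\chi v_0-p_0)(v-v_0)\,dx\ge0,\quad\forall v\in U, \tag{18}$$

*where $y_0=S(f+v_0)$ and $p_0=\lim_kR^k(f+v_0)(y_d-y_0)$. If $F$ is uniformly convex, $p_0$ is the unique solution of (16) with $y=y_0$ and $h=y_d-y_0$.*

*Proof.* Let a minimizing sequence $v_m$ converge weakly to $v\in U$. Put $y_m=S(f+v_m)$ and $y=S(f+v)$, and let $\tau_m$ be the truncation of $y_m-y$ at $\pm1$. Test the difference of the regularized equations with the corresponding truncation and let $j\to\infty$. We get

$$\alpha(y_m-y,\tau_m)\le(v_m-v,\tau_m).$$

Since $E(y_m)\le(f+v_m,y_m)$, the sequence $\tau_m$ is bounded in $BV\cap L_\infty$ and hence relatively compact in $L_2$. The right side therefore tends to zero. So $y_m\to y$ in measure and weakly in $L_2$, and $v$ is optimal by lower semicontinuity.

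Theorem 3.1 gives $I'(v_0)=\chi v_0-p_0$, which implies (18). ∎

In a convex domain these theorems apply to

$$e^{|\xi|^2}-1,\qquad|\xi|^2+\sum_i|\xi_i|^{p_i}\quad(p_i\ge2),\qquad|\xi|-\log(1+|\xi|). \tag{19}$$

There is no relation between the exponents $p_i$ and the dimension. For the last integrand the states may be discontinuous. For $F=|\xi|^2/2$ and $g=y+|y|^\rho y$, the extended derivative of [13] becomes a continuous Fréchet derivative into $H^1$.

The weighted spaces in [5], [8] and [13] are used together with the power structure of the nonlinearity. Here that structure is replaced by (14), which says that the set of large gradients has small capacity for the linearized equation itself. Related cutoff arguments occur in the uniqueness theory of linear operators with Sobolev weights [12]. In our case the necessary regularity comes from the state equation, through (7).

## 4. Systems without an extended derivative

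We say that $S$ has an *extended derivative* at $v$ if, for all $h$ in some dense subspace of $L_2(\Omega)$, the quotients $(S(v+th)-S(v))/t$ converge as distributions to a limit linear in $h$. This is the notion of [13], with a dense space of directions and convergence in the sense of distributions.

The quotients are Lipschitz in $h$ with constant $1/\alpha$. Hence an extended derivative extends to a bounded operator on $L_2$, and the quotients converge weakly in $L_2$ for every direction.

**Theorem 4.1.** *Assume (3), and (D1) or (D2). Let $F(\xi)=\phi(|\xi|)$, where $\phi''(r)$ is monotone for large $r$. The following are equivalent:*

(i) $\int_0^\infty\sqrt{\phi''(r)}\,dr=\infty$;

(ii) *$S:L_2(\Omega)\to L_2(\Omega)$ is Gateaux differentiable at every point;*

(iii) *$S$ has an extended derivative at every point of $L_2(\Omega)$.*

*Proof.* Here $d(\xi)=\int_0^{|\xi|}\sqrt{\phi''}\,dr$. So (i) implies (ii) by Theorem 3.1, and clearly (ii) implies (iii). Suppose that (i) fails. We construct a point with two incompatible directional derivatives.

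The function $\phi''$ must be eventually nonincreasing. It is therefore bounded, and $\ell=\phi'(\infty)=\int_0^\infty\phi''dr$ is finite. Thus $F^\infty(\xi)=\ell|\xi|$.

Let $\beta:[0,\ell)\to[0,\infty)$ be the inverse of $\phi'$. Its derivative is continuous, has a positive lower bound, and is nondecreasing near $\ell$. Hence

$$\beta'(s_1)\le C\beta'(s_2)\quad(s_1\le s_2),\qquad\int_0^\ell\sqrt{\beta'}\,ds=\int_0^\infty\sqrt{\phi''}\,dr<\infty. \tag{20}$$

The increasing solution of $s'=\sqrt{\beta'(s)}$ goes from $0$ to $\ell$ over a finite interval. On that interval, both $\int(s')^2$ and $\int\beta'(s)$ equal the finite integral in (20).

Place the origin so that $\{|x|\le2\varrho\}\subset\Omega$ for some $\varrho>0$. Rescaling and reflecting the solution just found gives $s\in H^1(0,\infty)$, supported in $[\varrho/2,3\varrho/2]$, such that

$$s(\varrho)=\ell,\qquad0\le s(r)<\ell\quad(r\ne\varrho),\qquad\int_0^{2\varrho}\beta'(s(r))\,dr<\infty.$$

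For $0\le t\le1$ put

$$\sigma(x)=-s(|x|)\frac x{|x|},\qquad u_t(x)=\int_{|x|}^\infty\beta\big((1-t)s(r)\big)\,dr.$$

By (20), $u_t\in W^{1,1}\cap L_\infty$, and $a(\nabla u_t)=(1-t)\sigma$. Dominated convergence shows that $(u_t-u_0)/t$ tends uniformly to a bounded function $z$ as $t\downarrow0$.

We use the following test for a state. Let $u\in BV\cap L_\infty$, and let $\tau\in H^1$ be a continuous, compactly supported vector field with $|\tau|\le\ell$. Suppose that $\tau=a(\nabla u)$ almost everywhere and $\tau\cdot D^su=\ell|D^su|$. For every $\tilde u\in BV\cap L_2$, convexity gives

$$\int_\Omega F(D\tilde u)-\int_\Omega F(Du)\ge\int_\Omega\tau\cdot D(\tilde u-u)=-(\operatorname{div}\tau,\tilde u-u).$$

Therefore $u=S(-\operatorname{div}\tau+g(u))$.

Let $K=\{|x|<\varrho\}$. The test applies to $(u_t,(1-t)\sigma)$. It also applies to $(u_0+t1_K,\sigma)$ for $t\ge0$, since $\sigma=-\ell x/|x|$ on $\partial K$.

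Put $v_0=-\operatorname{div}\sigma+g(u_0)$. Because $S$ is Lipschitz, these two families give its one-sided directional derivatives at $v_0$:

$$\begin{aligned}S'(v_0;h_1)&=1_K,& h_1&=g'(u_0)1_K,\\ S'(v_0;h_2)&=z,& h_2&=\operatorname{div}\sigma+g'(u_0)z.\end{aligned}$$

Suppose that an extended derivative exists at $v_0$. The mapping $S$ is the gradient of the convex conjugate $E^*$. The function $(t_1,t_2)\mapsto E^*(v_0+t_1h_1+t_2h_2)$ then has a Lipschitz gradient which is Gateaux differentiable, and hence differentiable, at the origin. Its mixed second derivatives coincide, so $(h_1,z)=(h_2,1_K)$. However,

$$(h_2,1_K)-(h_1,z)=\int_K\operatorname{div}\sigma\,dx=-\ell\,\mathcal H^{n-1}(\partial K)\ne0.$$

Thus (iii) fails. ∎

For example, let $a(\xi)=\xi(1+|\xi|^m)^{-1/m}$ with $m>0$. Then $\phi''=(1+r^m)^{-1-1/m}$. In any bounded domain that is convex or smooth, the control-state mapping is everywhere differentiable exactly when $m\le1$. For the mean curvature operator, $m=2$, even the extended derivative fails at some control.

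We next show that the exponent $2$ in Theorem 3.1 is sharp. The example uses the fact that very thin, highly conducting fibres can have a macroscopic effect, which is known from homogenization theory [3]. Our fibres are created by the state, and each family responds only to perturbations of a particular size. The energy below has quadratic growth, so the same minimization defines $S$ on the dual of $H^1(\Omega)$.

**Theorem 4.2.** *Let $n\ge3$, $\Omega=(0,\pi)^n$, $g(y)=y$ and $h=-12\cos x_3$. There are $F\in C^\infty(\mathbb R^n)$ satisfying (3), with*

$$A\ge\tfrac12\mathrm{Id},\qquad|a(\xi)-\xi|\le1,$$

*and $f\in\bigcap_{1\le q<2}L_q(\Omega)$, such that $t\mapsto(h,S(f+th))$ has no right derivative at zero. In particular, $S$ has no extended derivative at $f$.*

*Proof.* We first construct the state. Write $x'=(x_1,x_2)$. For $k\ge1$ put

$$N_k=4^k,\qquad r_k=e^{-N_k},\qquad x_{k,i}=(1+2^{-k},\,1+i/N_k),\quad1\le i\le N_k.$$

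The discs with centres $x_{k,i}$ and radii $2r_k$ are disjoint. Let $Z_k$ be the set of $x\in\Omega$ with $|x'-x_{k,i}|<r_k$ for some $i$, and let $\langle\cdot\rangle_k$ denote the mean over $Z_k$. Then

$$|\langle u\rangle_k|\le C\|u\|_{H^1(\Omega)} \tag{21}$$

with $C$ independent of $k$.

To see this, average first over $x_3,\dots,x_n$, which reduces the claim to the plane. The means over concentric discs of radii $r_k$ and $1/(2N_k)$ differ by at most $C|\log r_k|^{1/2}$ times the $L_2$ norm of the gradient on the larger disc. The larger discs are disjoint for fixed $k$. Averaging over $i$ therefore gives an error at most

$$C|\log r_k|^{1/2}N_k^{-1/2}\|\nabla u\|=C\|\nabla u\|.$$

The larger discs fill a fixed fraction of a strip of width $1/N_k$, and the mean of $|u|$ over that strip is bounded by the trace theorem. This proves (21).

Take a smooth function $\varphi$ supported in $\{|x'|<2\}$ and equal to $x_1$ on the unit disc. Put

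$$y_0=\sum_{k,i}3kr_k\,\varphi\Big(\frac{x'-x_{k,i}}{r_k}\Big),\qquad f=-\Delta y_0+y_0.$$

The series $\sum N_kk^qr_k^{2-q}$ converges for $q<2$. Hence $y_0\in W^{2,q}(\Omega)$ and $f\in L_q(\Omega)$ for all $q<2$. The function $y_0\in H^1(\Omega)$ solves the homogeneous linear Neumann problem with source $f$. Moreover, $\partial_3y_0=0$, and $\nabla y_0=3ke_1$ on $Z_k$.

We now construct the integrand. Let $\psi$ be smooth and convex, with $\psi(s)=0$ for $s\le1$ and $\psi(s)=s-2$ for $s\ge3$. Let $\kappa$ be a smooth function supported in the unit ball of $\mathbb R^n$, with $0\le\kappa\le1$ and $\kappa=1$ for $|\xi|\le1/2$. Choose decreasing positive numbers $t_k$, with $t_0=1$, such that

$$c_k:=t_k/|Z_k|\le c\,t_{k-1}/k,$$

where $c>0$ is small. Define

$$F(\xi)=\frac12|\xi|^2+\Psi(\xi),\qquad\Psi(\xi)=\sum_{k\ge1}c_kt_k\,\psi(\xi_3/t_k)\,\kappa(\xi-3ke_1).$$

The summands have disjoint supports. The gradient of the $k$th summand is $O(c_k)$. Its Hessian is a nonnegative matrix containing $\psi''$, plus $O(c_k)$. Thus $F$ has the stated properties for small $c$. Since $\Psi\ge0$ and $\Psi(\nabla y_0)=0$, we have $S(f)=y_0$.

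The function $z_0=-6\cos x_3$ solves the linear Neumann problem $-\Delta z_0+z_0=h$. Consequently $z_t=(S(f+th)-y_0)/t$, for $t>0$, minimizes

$$J_t(z)=\frac12\|z-z_0\|_{H^1}^2+\frac1{t^2}\int_\Omega\Psi(\nabla y_0+t\nabla z)\,dx.$$

Put $\delta(t)=J_t(z_t)$. The minimum of $E(y)-\int_\Omega(f+th)y\,dx$ has derivative $-(h,S(f+th))$ with respect to $t$. Integrating this relation gives

$$\delta(t)=\frac12\|z_0\|_{H^1}^2-\frac1{t^2}\int_0^ts\,(h,z_s)\,ds.$$

It therefore suffices to show that $\delta(t)$ has no limit as $t\downarrow0$.

For $t=t_k/6$, use the competitor $z_0$. Since $t\partial_3z_0\le t_k$, the first $k$ summands of $\Psi$ vanish. Hence

$$\delta(t_k/6)\le Ct_k^{-1}\sup_{i>k}c_i\le C/k\to0.$$

For $t=t_k$, use the pointwise inequality

$$\partial_3z\le2+\psi(\partial_3z)\kappa(t_k\nabla z)+2t_k|\nabla z|^2.$$

It follows from $\psi(s)\ge s-2$ when $|t_k\nabla z|\le1/2$, and from the last term otherwise. Multiply by $\sin x_3$, average over $Z_k$, and integrate by parts in $x_3$. We obtain

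$$-\langle z\cos x_3\rangle_k\le2+J_{t_k}(z)+2c_k\|\nabla z\|^2.$$

Take $z=z_{t_k}$. If $\delta(t_k)\to0$, then $z_{t_k}\to z_0$ in $H^1$. By (21) the left side tends to $3$, whereas the right side tends to $2$. This is impossible, so $\delta(t)$ has no limit. ∎

## 5. Parabolic problem

Let $Q=\Omega\times(0,T)$. We consider

$$\partial_ty-\operatorname{div}a(\nabla y)+g(y)=v\quad\text{in }Q,\qquad y(0)=y^0, \tag{22}$$

with the boundary condition (2) and $E(y^0)<\infty$. In this section $\alpha=0$ is allowed. For $v\in L_2(Q)$, the state $\mathcal S(v)\in H^1(0,T;L_2(\Omega))$ is the unique solution of $\partial_ty+\partial E(y)\ni v$ with $y(0)=y^0$ ([4], Theorem 3.6).

We strengthen (5) to

$$|A(\xi)^{-1/2}a(\xi)|\le C_0(1+F(\xi)). \tag{23}$$

This implies (5), because it gives $\log(1+F)\le C_0d$. It holds for the integrands (19) and for $(1+|\xi|^2)^{p/2}-1$ with any $p>1$. It also holds for $e^{F_0}-1$ whenever $F_0$ satisfies (3), so arbitrarily fast growth is permitted.

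**Theorem 5.1.** *Assume (3) with $\alpha\ge0$, (23), (D1) or (D2), and $E(y^0)<\infty$. Then $\mathcal S:L_2(Q)\to L_2(Q)$ is Gateaux differentiable at every point, and $v\mapsto\mathcal S'(v)h$ is continuous for every $h$. For $y=\mathcal S(v)$, the function $\mathcal S'(v)h$ is the limit in $L_2(Q)$ of the solutions of*

$$\partial_tz_k-\operatorname{div}\big([A(\nabla y)]_k\nabla z_k\big)+\min\{g'(y),k\}z_k=h,\qquad z_k(0)=0, \tag{24}$$

*with zero conormal derivative.*

*Proof.* Choose $y_j^0\to y^0$ by Lemma 2.1(b). Applying the resolvent of $\partial E_j$ with a sufficiently small parameter, we may assume that $y_j^0$ lies in the domain of $\partial E_j$ and that still $E_j(y_j^0)\to E(y^0)$. Let $\mathcal S_j$ be the regularized solution mapping with this initial state. The energy argument of Section 2 gives its Gateaux differentiability and formula (10).

Let $v_j\to v$ in $L_2(Q)$, where $v_j\in H^1(0,T;L_2(\Omega))$, and put $y_j=\mathcal S_j(v_j)$. Each $y_j$ is Lipschitz in time with values in $L_2$ ([4], Proposition 3.3). Testing time differences of the equation gives $\partial_t\nabla y_j\in L_2(Q)$. We need no uniform bound on this derivative.

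Statements (a) and (b) of Lemma 2.1 say that $E_j$ converges to $E$ in the sense of Mosco. Together with convergence of the sources, the initial states and the initial energies, this implies ([2], Theorem 3.74)

$$y_j\to y\ \text{ in }C([0,T];L_2(\Omega)),\qquad\partial_ty_j\to\partial_ty\ \text{ in }L_2(Q).$$

Apply Lemma 2.1(c) at almost every time, along subsequences for which $v_j(t)-\partial_ty_j(t)$ converges. It follows that $\nabla y_j\to\nabla y$ in measure on $Q$.

We retain the notation $B_j,b_j,M_j$ and put $\sigma_j=a_j(\nabla y_j)$, $w_j=-\operatorname{div}\sigma_j$. Lemma 2.2, integrated in time, shows that

$$\partial_ty_j,\ w_j,\ M_j\quad\text{are bounded in }L_2(Q). \tag{25}$$

We next repeat the proof of Lemma 2.3 with $\theta\in H^1(Q)$. Now $z,\tilde z$ solve the forward linear problems with zero initial values. The function $q$ solves the backward problem with coefficients $\tilde B,\tilde b$, source $\mu=\operatorname{sign}(\tilde z-z)$ and $q(T)=0$. For $|h|\le1$,

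$$|z|,\ |q|\le T,\qquad\|B^{1/2}\nabla z\|^2,\ \|\tilde B^{1/2}\nabla q\|^2\le T|Q|. \tag{26}$$

Identity (12) holds over $Q$ with the additional term

$$-\int_Q\partial_t\theta\,zq\,dx\,dt. \tag{27}$$

To justify the product rule, use backward Steklov averages of $z$ and forward Steklov averages of $q$. These preserve the uniform bounds and the zero values at $t=0$ and $t=T$, respectively.

It remains to find cutoffs for which (14) holds and (27) is small. Fix $\varepsilon>0$ and choose $N$ as in Lemma 3.2, now on $Q$. Take a smooth compactly supported $\psi:[0,\infty)\to[0,1]$, equal to one on $[0,1+\max_{|\xi|\le N}F]$, such that

$$(1+s)|\psi'(s)|+(1+s)^2|\psi''(s)|\le\varepsilon.$$

A slowly varying function of $\log(1+s)$ has these properties. The functions $\psi(F_j)$ are supported in one ball. For large $j$, condition (23) gives $|A_j^{-1/2}a_j|\le2C_0(1+F_j)$ on that ball.

Choose $\zeta$ as before, with

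$$\sup|\zeta'|\,\big(1+|A_j^{1/2}\xi|+|a_j\cdot\xi|\big)\le\varepsilon$$

on the same ball. Then $\theta_j=\zeta(y_j)\psi(F_j(\nabla y_j))$ belongs to $H^1(Q)$ and satisfies (14).

Compare $(B_j,b_j)$ with $([B_j]_k,\min\{b_j,k\})$. For $k\ge k(\varepsilon)$ and large $j$, these pairs agree whenever $y_j\in\operatorname{supp}\zeta$ and $\nabla y_j$ lies in the ball. Omitting the arguments of $\zeta$ and $\psi$, put $\Phi=\zeta\psi'zq$. Then

$$\partial_t\theta_j\,zq=\zeta'\psi\,zq\,\partial_ty_j+\Phi\,\sigma_j\cdot\nabla\partial_ty_j.$$

The integral of the first term is $O(\varepsilon)$. In the second term we integrate by parts, using the zero normal flux of $\sigma_j$:

$$\int_Q\Phi\,\sigma_j\cdot\nabla\partial_ty_j=\int_Q\partial_ty_j\,\big(w_j\Phi-\sigma_j\cdot\nabla\Phi\big).$$

This is justified by first truncating $\partial_ty_j$, since $\sigma_j$ is bounded wherever $\Phi\ne0$. We have $|\Phi|\le C\varepsilon$ and

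$$\sigma_j\cdot\nabla\Phi=\zeta'\psi'zq\,\sigma_j\cdot\nabla y_j+\zeta\psi''zq\,D^2y_j\,\sigma_j\cdot\sigma_j+\zeta\psi'\,\sigma_j\cdot\nabla(zq).$$

Since $|D^2y_j\,\sigma_j\cdot\sigma_j|\le|M_j|\,|B_j^{-1/2}\sigma_j|^2$, the choice of $\psi$ and $\zeta$ gives

$$|\sigma_j\cdot\nabla\Phi|\le C\varepsilon\big(1+|M_j|+|B_j^{1/2}\nabla z|+|[B_j]_k^{1/2}\nabla q|\big).$$

By (25) and (26), the term (27) is $O(\varepsilon)$, with a constant independent of $j$ and $k$.

Thus (15) holds on $Q$, with $R^k(v)$ denoting the solution operator of (24). All the linear solution operators have norm at most $T$ in $L_2(Q)$ and $L_\infty(Q)$. As in Lemma 3.2, they converge strongly to one operator $R(v)$, and $\mathcal S_j'(v_j)h\to R(v)h$ for every sequence $v_j\to v$ taken from $H^1(0,T;L_2(\Omega))$.

That space is dense in $L_2(Q)$. The diagonal argument of Theorem 3.1 therefore gives strong continuity of $R$. Approximating both $v$ and $h$ from the same space and passing to the limit in (10) gives (17) for $\mathcal S$. Hence $\mathcal S'(v)=R(v)$. ∎

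Consequently, every local solution of the analogue of Problem (P) for (22) satisfies (18) over $Q$. The conjugate state is $p_0=\mathcal S'(f+v_0)^*(y_d-y_0)$. It is the weak limit of the solutions of the backward problems adjoint to (24), with source $y_d-y_0$.

## 6. Conclusions

For the variational Neumann problem (1), (2) in a convex domain, under (3), fast growth is no obstacle to differentiating the state with respect to a square integrable control. Completeness of the Hessian metric is sufficient in every dimension. For radial integrands with eventually monotone second derivative, it is also necessary.

Extended differentiability is therefore much more general than the semilinear examples of [13], but it does not follow from smoothness and monotonicity alone. It fails for the mean curvature operator. It can also fail for a smooth uniformly convex integrand when the source falls just outside $L_2$.

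Our results concern scalar variational equations with coefficients independent of $x$ and homogeneous boundary conditions. Assumption (3) excludes the pure $p$-Laplacian with $p\ne2$. We do not know whether the conditions on the domain can be removed, or whether (5) alone suffices for the parabolic problem.
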